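\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{\textbf{Sharp limits of enumeration-free module discovery in
bidimensionally linked matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Pan-omics pan-cancer analyses decompose a $p\times q$ array of linked matrices
into low-rank modules, each supported on one of $(2^p-1)(2^q-1)$ subarrays.
Park and MacDonald (2026) asked whether modules can be discovered without
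enumerating these supports. We answer this question for large blocks with
Gaussian noise. If the signal crosses the spectral threshold in single blocks,
block rows, block columns or the whole matrix, a polynomial-time algorithm
recovers every support and rank, with no initialization or orthogonality
condition. Weaker modules can remain statistically recoverable, but we prove
unconditionally that finding them takes exponentially many adaptive
matrix--vector products, up to a cap polynomial in the block size. For modules
spread evenly over a fixed fraction of the groups, the transition occurs exactly
at the spectral threshold of the whole matrix. Near the statistical limit,
exhaustive search is optimal up to polynomial factors once the blocks are large
enough. Under the hypergraphic planted clique conjecture, the same boundary
holds for all polynomial-time algorithms, up to subpolynomial factors.

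\medskip\noindent\textit{Keywords}: data integration; linked matrix
factorization; query complexity; spiked models; statistical--computational gap.
\end{abstract}

\section{Introduction}

Large biomedical consortia measure several molecular platforms on several
cohorts, which produces an array of matrices linked by both rows and columns.
A central goal is to learn which platforms and cohorts share each latent source
of variation. Integration matters most for weak sources, which cannot be seen in
any one matrix and appear only when the right matrices are pooled.

JIVE (Lock et al., 2013) separates joint from individual variation, and later
methods allow partial sharing (Gaynanova and Li, 2019; Prothero et al., 2024;
Kim and Jung, 2026). For two-way linkage, BIDIFAC (Park and Lock, 2020) fits
global, row-shared, column-shared and individual terms. BIDIFAC+ (Lock et al.,
2022) allows a \emph{module} on any set of row groups and column groups, which
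gives about $8\times10^9$ candidates for 4 platforms and 29 cancers. Park and
MacDonald (2026) ask whether reliable discovery is possible without going
through this list, and propose GL-BIDIFAC+ for the purpose.

Two gaps remain. First, their guarantee covers one update from nearly orthogonal
factors that are already close to the truth. Second, it is not known whether any
method can avoid the search, or what is lost by avoiding it. We address three
questions.
\begin{enumerate}
\item[Q1.] \emph{Which module structures can be found without enumeration?}
Those that are spectrally visible in the $(p+1)(q+1)$ submatrices of the
original BIDIFAC model. All supports and ranks are then recovered exactly,
whatever their pattern (Theorem~\ref{thm:rec}).
\item[Q2.] \emph{Is enumeration ever necessary?} Yes. There is a range of signal
strengths in which exhaustive search succeeds, but every method based on
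matrix--vector products needs exponentially many of them when the blocks are
large enough (Theorems~\ref{thm:low} and~\ref{thm:cost}). This is our main
result, and it rests on no complexity conjecture.
\item[Q3.] \emph{Does direct access to the entries help?} Not by a polynomial
factor in signal strength, under a standard hardness conjecture
(Theorem~\ref{thm:hpc}).
\end{enumerate}

Section~\ref{sec:setup} gives the model and Section~\ref{sec:rel} reviews earlier
work. Section~\ref{sec:method} presents the algorithm,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses
their scope. All proofs are in the Supplementary materials.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and
$\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\TV$ for total variation.
A standard Gaussian matrix has independent $N(0,1)$ entries. The letters $c,C$
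denote positive universal constants that may change from line to line.

\section{Setup}\label{sec:setup}

We observe $Y=S+E\in\R^{m\times n}$, where $E$ is standard Gaussian and
independent of $S$. The rows form $p$ groups of sizes $m_i$, and the columns form
$q$ groups of sizes $n_j$. A \emph{window} is a pair $W=(I,J)$ with
$I\subseteq[p]$ and $J\subseteq[q]$. The corresponding submatrix $S_W=S_{IJ}$ has
size $m_I\times n_J$.

The signal is a sum of $K$ modules with distinct supports, out of
$K_{\max}=(2^p-1)(2^q-1)$ candidates. Let $r(A,B)$ be the rank of the module
with support $(A,B)$, or zero if there is none. We use the rank additivity
condition of Park and MacDonald (2026), under which $r$ is identifiable:
\begin{equation}\label{eq:add}
\rank(S_{IJ})=\sum_{A\cap I\ne\emptyset}\ \sum_{B\cap J\neq\emptyset}r(A,B)
\qquad\text{for all } I,J.
\end{equation}
Module discovery means recovering the function $r$.

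\paragraph{Large blocks}
Put
\[
b=\min_{i,j}\{m_i,n_j\},\qquad \chi=\max(m,n)/b,\qquad H=b^{c_0},\qquad h=H^{1/4},
\]
where $c_0>0$ is a small universal constant fixed by the proofs. Note that
$p,q\le\chi$. Except in Theorem~\ref{thm:hpc}, $b$ exceeds a universal constant
and the other parameters are bounded by $H$ or $h$. The number of groups may
thus grow as a power of the block size.

\paragraph{Gaussian factors}
A \emph{Gaussian factor} with profile $(\alpha,\beta)\in[0,\infty)^p\times[0,\infty)^q$
is a matrix $uv^\top$, where $u$ and $v$ have independent centered normal
entries, with variance $\alpha_i/\sqrt{m_i}$ in row group $i$ and
$\beta_j/\sqrt{n_j}$ in column group $j$. For \emph{equal sizes}, meaning
$m_i=m_0$ and $n_j=n_0$, its \emph{strength} in a window is
\[
\Theta(I,J)=\frac{(\sum_{i\in I}\alpha_i)^2}{|I|}\cdot
\frac{(\sum_{j\in J}\beta_j)^2}{|J|}
\ \approx\ \frac{\|(uv^\top)_{IJ}\|^4}{m_In_J}.
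\]
Strength one is the threshold at which a spike separates from the noise spectrum
(Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). The four BIDIFAC
strengths are
\[
\Theta_{\rm G}=\Theta([p],[q]),\quad \Theta_{\rm R}=\max_i\Theta(\{i\},[q]),\quad
\Theta_{\rm C}=\max_j\Theta([p],\{j\}),\quad \Theta_{\rm I}=\max_{i,j}\Theta(\{i\},\{j\}).
\]
The profile is \emph{flat} if $\alpha=\mu^{1/4}1_A$ and $\beta=\mu^{1/4}1_B$.
With equal sizes, this is the simulation model of Park and MacDonald. If $|A|=k$
and $|B|=\ell$, a flat factor has strength $\mu$ in each active block and
$\mu k\ell$ on its support, and
\begin{equation}\label{eq:four}
\max\{\Theta_{\rm G},\Theta_{\rm R},\Theta_{\rm C},\Theta_{\rm I}\}
=\mu\max(1,k^2/p)\max(1,\ell^2/q).
\end{equation}

\paragraph{Cost}
A \emph{query} submits $x\in\R^m$ and $z\in\R^n$ and receives $Y^\top x$ and
$Yz$. Queries may be randomized and fully adaptive, and all other computation is
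free. Products with submatrices, with row- and column-reweighted matrices, and
with residuals from a current fit are special cases.

\section{Related methods}\label{sec:rel}

\subsection{BIDIFAC+ and GL-BIDIFAC+}

BIDIFAC+ has one nuclear norm penalty for each candidate support, and in
practice it searches the candidates by forward selection. GL-BIDIFAC+ factorizes
$S=UV^\top$ and alternates group lasso updates, starting from the singular
vectors of $Y$ above $\sqrt m+\sqrt n$. These updates use the data only through
$YV$ and $Y^\top U$. Both methods are therefore query algorithms when their
singular value decompositions are computed iteratively. Our lower bounds then
apply whatever penalty, rotation or search rule is used.

\subsection{Thresholds and lower bounds}

Baharav et al.\ (2025) obtain sharp thresholds for weighted stacking of
matrices, and Yang et al.\ (2026) for multi-view spiked Wigner models. De and
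Kunisky (2025) study block-structured noise. These works do not address the cost
of finding an unknown support among many groups.

With blocks of size one, our problem becomes a sparse spiked matrix problem.
There, hardness is known conditionally (Berthet and Rigollet, 2013; Ma and Wu,
2015), and Ding et al.\ (2024) use low-degree polynomials to give evidence for a
tradeoff between signal strength and enumeration. The overlap moments used below
are familiar from that method. Here they yield a theorem about adaptive
algorithms.

The closest query lower bound is that of Simchowitz et al.\ (2018), which is
logarithmic in the dimension for a spike with a constant spectral gap. Chewi et
al.\ (2023) reduce adaptive queries to block Krylov methods for rotationally
invariant inputs. Our inputs are not rotationally invariant, and methods that use
the groups can detect signals far below the spectral threshold of $Y$. To our
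knowledge, no earlier unconditional bound grows exponentially with the number of
groups.

\section{Proposed method}\label{sec:method}

The algorithm uses a family $\cW$ of windows only to find vectors that are
weakly correlated with the signal. The windows need not resemble the supports.
From these vectors it builds one compression for each row group and one for each
column group. The compressions preserve all the ranks in \eqref{eq:add} while
making the noise negligible, so the supports can be read off from a few ranks.

The inputs are $\cW$, a bound $\bar r\ge\rank(S)$ and a margin $\eps\in(0,1]$.
The default $\cW$ is the \emph{BIDIFAC family}, in which each of $I$ and $J$ is
either a single group or all groups.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Split.} Let $\gamma_1^2=1-\eps/8$ and
$\gamma_2^2=\gamma_3^2=\gamma_4^2=\eps/24$. Mix $Y$ with three simulated standard
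Gaussian matrices, using an orthogonal $4\times4$ matrix with first column
$\gamma$. This gives $Y^{(a)}=\gamma_aS+E^{(a)}$, $a=1,\dots,4$, with independent
standard Gaussian $E^{(a)}$.
\item \emph{Seed.} For each $W=(I,J)\in\cW$, draw a standard Gaussian
$\Omega\in\R^{n_J\times\bar r}$ and find an orthonormal basis for the columns of
$(Y_W^{(1)\top}Y^{(1)}_W)^{t_0}\Omega$, where
$t_0=\lceil1000\chi\eps^{-2}\log b\rceil$. Pad these vectors with zeros and
collect them in a matrix $\widehat V$.
\item \emph{Spread.} Let $P_i$ be an orthonormal basis for the column space of
the $i$th row block of $Y^{(2)}\widehat V$, and put
$P=\operatorname{diag}(P_1,\dots,P_p)$. Build
$Q=\operatorname{diag}(Q_1,\dots,Q_q)$ in the same way from $Y^{(3)\top}P$.
\item \emph{Compress.} Form $\widehat Y=P^\top Y^{(4)}Q$. Let $\hat\rho(I,J)$ be
the number of singular values of $\widehat Y_{IJ}$ above $b^{1/4}$, computed on
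demand and equal to zero if $I$ or $J$ is empty.
\item \emph{Separate modules.} Start from $\hat r=0$ and define
\[
f(I,J)=\hat\rho([p],[q])-\hat\rho(I^c,[q])-\hat\rho([p],J^c)+\hat\rho(I^c,J^c)
-\sum_{A\subseteq I,\,B\subseteq J}\hat r(A,B).
\]
Repeat the following while $f([p],[q])>0$. Set $(I,J)=([p],[q])$. Try deleting
each of the $p+q$ groups once, and keep a deletion if $f$ stays positive. Add the
final value of $f(I,J)$ to $\hat r(I,J)$.
\end{enumerate}

Step 2 is randomized subspace iteration (Halko et al., 2011). Step 5 combines
the inclusion--exclusion identity of Park and MacDonald with sparse inversion,
in the spirit of Chakrabarty and Huang (2012).

\section{Theoretical analysis}\label{sec:theory}

\subsection{Recovery without enumeration}

For $W=(I,J)$, let $\Pi_W$ project onto the zero-padded right singular vectors of
$S_W$ whose singular values satisfy $\sigma^4\ge(1+\eps)m_In_J$.

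\begin{assumption}\label{ass}
The signal satisfies \eqref{eq:add} and the following conditions.
\begin{enumerate}
\item \emph{Size.} $\chi,\ \bar r,\ |\cW|,\ 1/\eps\le H$.
\item \emph{Conditioning.} The nonzero singular values of every $S_{IJ}$ lie in
$[\sqrt b/H,\,H\sqrt b]$.
\item \emph{Visibility.} $\max_{W\in\cW}\|\Pi_Ww\|\ge\|w\|/H$ for all $w\in\row(S)$.
\end{enumerate}
\end{assumption}

The second condition allows nearly collinear factors, and it allows blocks whose
signal is far below the noise level $\sqrt b$. The third says that no score
direction is orthogonal to everything visible in the windows.

\begin{theorem}[Exact recovery]\label{thm:rec}
Under Assumption~\ref{ass}, Algorithm 1 returns $\hat r=r$ with probability at
least $1-1/H$. It runs in polynomial time and makes at most
$C\bar r|\cW|\chi\eps^{-2}\log b$ queries.
\end{theorem}

\begin{corollary}\label{cor:gauss}
Assume equal sizes, $\chi,\bar r\le h$ and $|\cW|,1/\eps\le H$. Let $S$ be a sum
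of at most $\bar r$ independent Gaussian factors, with arbitrary supports and
nonzero profile entries in $[1/h,h]$. If each factor has strength at least
$1+2\eps$ in some window of $\cW$, then $\hat r=r$ with probability at least
$1-2/H$.
\end{corollary}

\subsection{Enumeration is necessary}

Let $S$ be one Gaussian factor whose profile is random and takes finitely many
values. With $(\alpha',\beta')$ an independent copy of the profile, define
\[
\phi_d=\max_{(\alpha,\beta)}\ \Ex_{\alpha',\beta'}
\big[\langle\alpha,\alpha'\rangle^d\langle\beta,\beta'\rangle^d\big],
\]
where the maximum is over the possible profiles. For a query algorithm, let
$\mathbb P_{\alpha,\beta}$ be the law of everything it sees given the profile,
and let $\mathbb P_0$ be the corresponding law when $S=0$.

\begin{theorem}[Query lower bound]\label{thm:low}
Suppose that $\chi$ and all profile entries are at most $H$. For every algorithm
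making at most $T\le b^{0.3}$ queries and every integer $1\le d\le H$,
\[
\Ex_{\alpha,\beta}\TV(\mathbb P_{\alpha,\beta},\mathbb P_0)
\le\frac{3\,T\phi_d}{c_0\log b}+\frac5H .
\]
\end{theorem}

A single moment of order $d$ thus controls a number of adaptive rounds that can
be exponential in $d$. The proof associates with each run a triangular matrix
that describes how the queries amplify the signal. The moment bounds its $d$th
power, and triangularity then controls the sum of all its powers.

We now determine what it costs to find one module. Assume equal sizes and
$\chi\le h$. Fix a profile with $k$ nonzero row entries and $\ell$ nonzero column
entries, all in $[1/h,h]$, and permute the row groups and the column groups
independently and uniformly. The support is then uniform over
$\cN=\binom pk\binom q\ell$ candidates, and we assume $\cN\ge2$. Let $T^*$ be the
least number of queries with which it can be found with probability at least
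$3/4$, with $T^*=\infty$ if this is impossible.

\begin{theorem}[Cost of module discovery]\label{thm:cost}
Let $1/H\le\eps\le1$.
\begin{enumerate}
\item If a fixed family $\cW$, of any size, always contains a window of strength
at least $1+2\eps$, then $T^*\le C|\cW|\chi\eps^{-2}\log b$. In particular,
\[
T^*\le Cpq\chi\eps^{-2}\log b\qquad\text{if}\qquad
\max\{\Theta_{\rm G},\Theta_{\rm R},\Theta_{\rm C},\Theta_{\rm I}\}\ge1+2\eps .
\]
\item For every integer $1\le d\le H$,
\[
T^*\ge\min\Big\{b^{0.3},\ c\Big(\Theta_{\rm G}+\frac d2(\Theta_{\rm R}+\Theta_{\rm C})
+\frac{d^2}4\Theta_{\rm I}\Big)^{-d}\log b\Big\}.
\]
\item If the profile is flat and $\mu k\ell=1+(p+q)^{-2}$, then
\[
\min\{b^{0.3},\ c\,\cN\log b\}\le T^*\le C\chi^5\cN\log b .
\]
\item If the profile is flat and $\mu k\ell\le1-2\eps$, then no estimator based on
$Y$ finds the support with probability above $\eps^{-1/4}\cN^{-1/2}+1/H$.
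\end{enumerate}
\end{theorem}

Parts 1 and 2 show that the same four strengths govern both bounds, for every
profile. In part 3 the necessary cost is proportional to the number of candidate
supports. For $k=\lceil p/2\rceil$ and $\ell=\lceil q/2\rceil$ that number is at
least $K_{\max}/\{(p+1)(q+1)\}$. Some cap such as $b^{0.3}$ is unavoidable,
because $\min(m,n)$ queries reveal all of $Y$. The lower bounds persist when
other independent modules are added, since an algorithm could simulate them.

\begin{corollary}[Phase transitions]\label{cor:phase}
In the setting of Theorem~\ref{thm:cost}, take a flat profile with $k=\ell$ and
let $p=q\to\infty$.
\begin{enumerate}
\item \emph{Broadly shared modules.} Suppose $k/p\to\gamma\in(0,1)$ and
$\Theta_{\rm G}\to\theta>0$. Then eventually
\[
\begin{cases}
T^*=O(\chi\log b)&\text{if }\theta>1,\\
\min\{b^{0.3},K_{\max}^{\delta}\log b\}\le T^*<\infty&\text{if }\gamma^2<\theta<1,\\
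T^*=\infty&\text{if }\theta<\gamma^2,
\end{cases}
\]
where $\delta>0$ depends only on $\gamma$ and $\theta$.
\item \emph{Narrowly shared modules.} Suppose $k=o(\sqrt p)$ and $\mu=s^{-2}$ for
an integer $1\le s<k$. Then eventually
\[
\min\Big\{b^{0.3},\ c\Big(\frac{sp}{ek^2}\Big)^{2s}\log b\Big\}\le T^*\le C\chi p^{2s+2}\log b .
\]
\end{enumerate}
\end{corollary}

In part 2, if $s\to\infty$, $k=p^{o(1)}$, $\chi=p^{O(1)}$ and the cap is not
reached, then $T^*=p^{(2+o(1))s}\log b$. Scanning the smallest square windows in
which the module is visible therefore has the optimal exponent.

\subsection{Algorithms with access to all entries}

The hypergraphic planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang,
2020) concerns the random $D$-uniform hypergraph on $N$ vertices with edge
probability $1/2$. It states that, for fixed $D\ge2$ and $\eta>0$, every sequence
of randomized polynomial-time tests for a uniformly planted clique of size at
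most $N^{1/2-\eta}$ has a sum of error probabilities with lower limit above
$1/2$. As usual, tests know the problem sizes and may sample real random
variables.

\begin{theorem}\label{thm:hpc}
Assume this conjecture and fix $\delta>0$. Take any sequence of equal-size
designs with $mn\to\infty$, and any $k\le p$, $\ell\le q$ and $\mu$ for which the
right side of \eqref{eq:four} is at most $(mn)^{-\delta}$. No polynomial-time
test has uniformly vanishing errors for $S=0$ against flat Gaussian factors with
$|A|\in[k/3,2k]$, $|B|\in[\ell/3,2\ell]$ and block strength at least $\mu$.
\end{theorem}

A procedure that recovers $r$ gives such a test. For large blocks,
Corollary~\ref{cor:gauss} and Theorem~\ref{thm:hpc} therefore match up to
subpolynomial factors. The resulting threshold for $\mu$ exceeds the statistical
threshold $1/(k\ell)$ by the factor
\[
\min(k,p/k)\,\min(\ell,q/\ell).
\]
This is the price of avoiding enumeration. It is largest at $k=\sqrt p$ and
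$\ell=\sqrt q$, where it amounts to a factor $(pq)^{1/8}$ in singular value.

\section{Discussion}\label{sec:disc}

The hard step in module discovery is to find a first vector correlated with each
factor. After that, supports and ranks follow at polynomial cost. This gives a
reason for the global spectral start of GL-BIDIFAC+: for broadly shared flat
modules, no inexpensive query method has a lower threshold. For modules on far
fewer than $\sqrt p$ platforms or $\sqrt q$ cohorts, the other BIDIFAC windows
reveal weaker signals and should be used as well.

The results have limits. The noise is Gaussian with known variance. The constant
$c_0$ is small and has not been optimized, so the theorems do not give numerical
guarantees at the dimensions of current cancer data. We recover supports and
ranks and make no claim about the module matrices themselves. Finally, the proof
of Theorem~\ref{thm:low} allows any cap exponent below $1/3$, and we do not know
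whether the cap can be raised to nearly $b$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ahle, T. D. (2022). Sharp and simple bounds for the raw moments of the binomial and Poisson distributions. \emph{Statist. Probab. Lett.} 182.

Baharav, T. Z., Nicol, P. B., Irizarry, R. A., and Ma, R. (2025). Stacked SVD or SVD stacked? arXiv:2507.22170.

Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

Chakrabarty, D. and Huang, Z. (2012). Testing coverage functions. \emph{ICALP}.

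Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I.

De, D. and Kunisky, D. (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} 24.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. \emph{J. Math. Phys.} 43.

Gaynanova, I. and Li, G. (2019). Structural learning and integrative decomposition of multi-view data. \emph{Biometrics} 75.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.

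Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11.

Kim, K. and Jung, S. (2026). Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.

Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. \emph{Ann. Appl. Stat.} 7.

Lock, E. F., Park, J. Y., and Hoadley, K. A. (2022). Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. \emph{Ann. Appl. Stat.} 16.

Luo, Y. and Zhang, A. R. (2020). Open problem: Average-case hardness of hypergraphic planted clique detection. \emph{COLT}.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.

Park, J. Y. and Lock, E. F. (2020). Integrative factorization of bidimensionally linked matrices. \emph{Biometrics} 76.

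Park, J. Y. and MacDonald, P. W. (2026). Group-regularized matrix factorization for fast and reliable module discovery in pan-omics pan-cancer studies. arXiv:2608.04826.

Prothero, J., et al. (2024). Data integration via analysis of subspaces (DIVAS). \emph{TEST} 33.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.

Yang, X., Sen, S., and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64.
\par}

\newpage
\begin{center}{\LARGE\textbf{Supplementary materials}}\end{center}
\appendix
\section{Technical proofs}

We write $x\lesssim y$ if $x\le H^Cy$ for a universal $C$ that does not depend on
$c_0$. At the end, $c_0$ is chosen so small that $H^Cb^{-0.05}\le1/H$ for each of
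the finitely many exponents $C$ that occur. Then $b$ is taken so large that $H$
exceeds $\log b$ and all constants.

An event is \emph{likely} if, for any prescribed constant $C'$, enlarging the
exponents hidden in $\lesssim$ makes its probability at least $1-H^{-C'}$. An
intersection of $\lesssim1$ likely events is likely. We repeatedly use the
following fact (Davidson and Szarek, 2001, Theorem II.13).
\begin{quote}
(G) For $a\ge a'$, all singular values of an $a\times a'$ standard Gaussian
matrix are within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least
$1-2e^{-t^2/2}$.
\end{quote}
The supporting lemmas are in Section~\ref{app:lem}.

\subsection{Proof of Theorem~\ref{thm:rec}}

\paragraph{Seeds}
Fix a singular value decomposition of each $S_W$, $W=(I,J)\in\cW$. Since
$\gamma_1^4(1+\eps)\ge1+\eps/2$, Lemma~\ref{lem:out} applies to $Y_W^{(1)}$, with
$\mathcal V=\row(S_{[p]J})$, and to each right singular vector $y$ in the range
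of $\Pi_W$. There are at most $H^2$ such pairs $(W,y)$, so it is likely that the
lemma holds for all of them.

Let $w\in\row(S)$ be a unit vector. By visibility, $|\langle w,y\rangle|\ge
H^{-3/2}$ for one of these pairs. The restriction of $w$ to $J$ lies in
$\mathcal V$, so the vector $\hat y$ of the lemma satisfies
$|\langle w,\hat y\rangle-\langle w,y\rangle|\lesssim b^{-1/2}$. Also
$\|\hat y\|\lesssim1$, and $\hat y$ lies in the span of an orthonormal set of
columns of $\widehat V$. Hence
\begin{equation}\label{eq:seed}
\|\widehat V^\top w\|\gtrsim\|w\|\qquad\text{for all }w\in\row(S).
\end{equation}
The norm of $\widehat V$ and its number of columns are both $\lesssim1$.

\paragraph{Spreading}
Write $S_{i\cdot}$ for the $i$th row block, and let $x\in\col(S_{i\cdot})$ be a
unit vector. Then $S_{i\cdot}^\top x$ lies in $\row(S)$ and has norm at least
$\sqrt b/H$. By \eqref{eq:seed},
$\gamma_2\|x^\top S_{i\cdot}\widehat V\|\gtrsim\sqrt b$.

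The noise $E^{(2)}$ is independent of $\widehat V$. Its restriction to
$\col(S_{i\cdot})\times\col(\widehat V)$ is thus standard Gaussian with
dimensions $\lesssim1$. By (G), it is likely that
$\|x^\top E^{(2)}_{i\cdot}\widehat V\|\lesssim1$ for all such $x$, and that
$\|Y^{(2)}_{i\cdot}\widehat V\|\lesssim\sqrt b$. Therefore
\[
\|P_i^\top x\|\ge\|x^\top Y^{(2)}_{i\cdot}\widehat V\|\big/\|Y^{(2)}_{i\cdot}\widehat V\|\gtrsim1 .
\]
So $\|P^\top x\|\gtrsim\|x\|$ on $\bigoplus_i\col(S_{i\cdot})$, a space that
contains $\col(S)$. This is \eqref{eq:seed} for $S^\top$, with $P$ in place of
$\widehat V$. The same argument with $E^{(3)}$ gives
$\|Q^\top z\|\gtrsim\|z\|$ on $\bigoplus_j\row(S_{\cdot j})$.

\paragraph{Ranks}
The zero-padded column and row spaces of every $S_{IJ}$ lie in these two direct
sums. Hence $\gamma_4(P^\top SQ)_{IJ}$ has the same rank as $S_{IJ}$, and its
nonzero singular values are $\gtrsim\sqrt b$, so they exceed $2b^{1/4}$. Given
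$P$ and $Q$, the matrix $P^\top E^{(4)}Q$ is standard Gaussian with dimensions
$\lesssim1$. By (G),
\begin{equation}\label{eq:core}
\Pr\{\|P^\top E^{(4)}Q\|>b^{1/4}\}\le2e^{-\sqrt b/8}.
\end{equation}
Outside this event, Weyl's inequality gives $\hat\rho(I,J)=\rank(S_{IJ})$ for all
windows at once.

\paragraph{Module separation}
Expand $1\{A\subseteq I,B\subseteq J\}=(1-1\{A\cap I^c\ne\emptyset\})
(1-1\{B\cap J^c\ne\emptyset\})$ and use \eqref{eq:add}. If the modules listed so
far are correct, $f(I,J)$ is the total rank of the unlisted modules contained in
$(I,J)$. The window at the end of a pass therefore contains an unlisted module.
If such a module omitted a group of that window, the deletion of that group would
have been kept. So the final window is the support of the only unlisted module it
contains, and $f$ is its rank. By induction, $\hat r=r$ after $K$ passes.

Step 2 makes $2t_0\bar r|\cW|$ queries. Steps 3 and 4 make at most
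$(1+2p)\bar r|\cW|$, and Step 5 makes none. There are at most
$\hat\rho([p],[q])$ passes, each evaluating $O(p+q)$ ranks. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

Write $S=\sum_lu_lv_l^\top$. By (G), it is likely that within every group the
nonzero parts of the $u_l$ (or $v_l$) have pairwise cosines $\lesssim b^{-1/2}$
in absolute value, and squared norms within relative error $\lesssim b^{-1/2}$ of
their means. By Cauchy--Schwarz the same holds on every union of groups.

Hence $S_W=\sum_l\sigma_l\bar u_l\bar v_l^\top$ for every window $W=(I,J)$. The
sum is over the factors that meet $W$, and $\bar u_l,\bar v_l$ are the normalized
restrictions, whose Gram matrices are within $\lesssim b^{-1/2}$ of the identity.
Also $\sigma_l^4=\Theta_l(W)m_In_J$ up to relative error $\lesssim b^{-1/2}$.
This gives \eqref{eq:add}. It also places the nonzero singular values in
$[\sqrt b/(2h),2h^2\sqrt b]$, which gives the conditioning assumption.

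Suppose $\Theta_l(W)\ge1+2\eps$. Then
$\|(S_W^\top S_W-\sigma_l^2)\bar v_l\|\lesssim\sqrt b$, while
$\sigma_l^2-\sqrt{(1+\eps)m_In_J}\gtrsim b$. Thus
$\|\bar v_l-\Pi_W\bar v_l\|\lesssim b^{-1/2}$.

A unit vector $w=\sum_lw_lv_l/\|v_l\|$ has $|w_l|\ge1/(2\sqrt h)$ for some $l$.
Choose $W\in\cW$ with $\Theta_l(W)\ge1+2\eps$. The part of $v_l$ on $J$ carries
at least a fraction $1/(2h^3)$ of its squared norm, and the other scores are
nearly orthogonal to $\bar v_l$. So $|\langle w,\bar v_l\rangle|\ge1/(4h^2)$ and
$\|\Pi_Ww\|\ge1/H$. Apply Theorem~\ref{thm:rec} conditionally on $S$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We may fix the algorithm's random seed and assume that it makes exactly $T\ge1$
queries. By Gram--Schmidt, we may also assume that $X=[x_1,\dots,x_T]$ and
$Z=[z_1,\dots,z_T]$ have orthonormal columns. The claim is trivial if
$\phi_d>\log H$, so assume $\phi_d\le\log H$.

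\paragraph{Step 1: fresh noise}
This reduction follows Simchowitz et al.\ (2018). Consider an oracle that answers
query $t$ with
\[
g_t\sim N(Sz_t,I_m),\qquad f_t\sim N(S^\top x_t,I_n),
\]
using new independent noise each time. Let $\Pi_t$ and $\Pi'_t$ project onto the
spans of $x_1,\dots,x_t$ and $z_1,\dots,z_t$.

In the original model, $\Pi_{t-1}Y$ and $Y\Pi'_{t-1}$ are known before round $t$.
Given $S$ and the past, $(I-\Pi_{t-1})E(I-\Pi'_{t-1})$ is still standard Gaussian
on the complementary subspaces. This follows by induction, since orthogonal
components of a Gaussian matrix are independent. The new information in round
$t$ is $(I-\Pi_{t-1})Yz_t$ and $(I-\Pi'_t)Y^\top x_t$. This pair has the same
conditional law as $(I-\Pi_{t-1})g_t$ and $(I-\Pi'_t)f_t$.

The original answers can therefore be simulated from $G=[g_1,\dots,g_T]$ and
$F=[f_1,\dots,f_T]$ without knowing $S$. It suffices to prove the bound for the
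laws of $(G,F)$. Under $\mathbb P_0$ these are independent standard Gaussian
matrices, and $x_t,z_t$ are functions of their first $t-1$ columns.

\paragraph{Step 2: a formula for the likelihood ratio}
Fix a profile, and let $\Sigma$ and $\Gamma$ be the covariance matrices of $u$
and $v$. With $a=X^\top u$ and $a'=Z^\top v$, the likelihood ratio $L$ of
$S=uv^\top$ against $S=0$ satisfies
\[
\log L=u^\top Ga'+v^\top Fa-\tfrac12\|u\|^2\|a'\|^2-\tfrac12\|v\|^2\|a\|^2 .
\]
Write $u=\Sigma^{1/2}\xi$ and $v=\Gamma^{1/2}\zeta$ with $\xi,\zeta$ standard
normal, and set
\[
\xi_0=\xi-\Sigma^{1/2}Ga',\qquad\zeta_0=\zeta-\Gamma^{1/2}Fa .
\]
Completing the square gives
$2\log L-\|\xi\|^2-\|\zeta\|^2=\Delta-\|\xi_0\|^2-\|\zeta_0\|^2$, where
\[
\Delta=a'^\top(G^\top\Sigma G-\|u\|^2I)a'+a^\top(F^\top\Gamma F-\|v\|^2I)a .
\]
Define the $T\times T$ matrices $M=X^\top\Sigma G$, $N=Z^\top\Gamma F$ and
$R=MN$. For fixed $(G,F)$, the map $(\xi,\zeta)\mapsto(\xi_0,\zeta_0)$ is linear.
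By the Schur complement formula and Sylvester's identity, its determinant is
$\det(I-R)$. When this is nonzero, a change of variables gives
\begin{equation}\label{eq:LR}
\bar L:=\frac{d\mathbb P_{\alpha,\beta}}{d\mathbb P_0}(G,F)
=\frac{\Ex\, e^{\Delta/2}}{|\det(I-R)|},
\end{equation}
where now $\xi_0,\zeta_0$ are standard normal. In terms of
$u_0=\Sigma^{1/2}\xi_0$ and $v_0=\Gamma^{1/2}\zeta_0$,
\begin{equation}\label{eq:sol}
\begin{gathered}
u=u_0+\Sigma Ga',\qquad v=v_0+\Gamma Fa,\\
a=(I-R)^{-1}(X^\top u_0+MZ^\top v_0),\qquad a'=Z^\top v_0+Na .
\end{gathered}
\end{equation}
The quantity to be bounded is $\Ex_{\alpha,\beta}\Ex_0(1-\bar L)_+$. In this
expectation $(G,F)$ has law $\mathbb P_0$ and is \emph{independent of the
profile}. We need only a lower bound on $\bar L$.

\paragraph{Step 3: triangular structure}
Using subscripts for groups, put $M_i=m_i^{-1/2}X_i^\top G_i$ and
$N_j=n_j^{-1/2}Z_j^\top F_j$. Then $M=\sum_i\alpha_iM_i$ and
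$N=\sum_j\beta_jN_j$. Let $M_i^0$ and $N_j^0$ be their strictly lower triangular
parts.

For $s\le t$, the vector $x_s$ is chosen before $g_t$ is drawn, so
$\Ex_0(M_i)_{st}^2\le1/b$. By (G) and Markov's inequality, with
$\mathbb P_0$-probability at least $1-1/H$,
\begin{equation}\label{eq:good}
\|m_i^{-1}G_i^\top G_i-I\|\lesssim\sqrt{T/b},\qquad
\|M_i-M_i^0\|_F\lesssim T/\sqrt b
\end{equation}
for all $i$, and likewise for $F_j$ and $N_j$. Fix such a pair $(G,F)$.

Since $\sum_iX_i^\top X_i=I$, we have
$\|\sum_iM_iM_i^\top\|\le\max_i\|G_i\|^2/m_i$. Together with \eqref{eq:good} and
$T\le b^{0.3}$, this shows that $[M_1^0,\dots,M_p^0]$ and $[N_1^0,\dots,N_q^0]$
have norm at most $1+1/(4H)$. Hence the strictly lower triangular matrices
$D_{ij}=M_i^0N_j^0$ satisfy
\[
\Big\|\sum_{i,j}D_{ij}D_{ij}^\top\Big\|\le\{1+1/(4H)\}^4\le e^{1/d}.
\]
Put $R_0=\sum_{i,j}\alpha_i\beta_jD_{ij}$. For every profile,
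$\|M\|,\|N\|\lesssim1$ and $\|R-R_0\|_F\lesssim T/\sqrt b$.

\paragraph{Step 4: averaging over the profile}
Lemma~\ref{lem:pow}, with $w=\alpha\otimes\beta$, gives
$\Ex_{\alpha,\beta}\|R_0^t\|_F^2\le3T\phi_t$ for $0\le t\le d$. By Jensen's
inequality, $\phi_t\le\phi_d^{t/d}\le\log H$. Markov's inequality now shows that,
outside a set of profiles of probability at most $3T\phi_d/\log H+1/H$,
\[
\|R_0^d\|_F^2\le\log H\qquad\text{and}\qquad\sum_{t<d}\|R_0^t\|_F\lesssim\sqrt T .
\]
Fix such a profile. Lemma~\ref{lem:car} gives $\|(I-R_0^d)^{-1}\|\le\sqrt{eH}$.
Since $(I-R_0)^{-1}=(I-R_0^d)^{-1}\sum_{t<d}R_0^t$, we obtain
$\|(I-R_0)^{-1}\|_F\lesssim\sqrt T$.

Write $I-R=(I-R_0)(I-\Xi)$ with $\Xi=(I-R_0)^{-1}(R-R_0)$. Then
$\|\Xi\|_*\lesssim T^{3/2}/\sqrt b\le b^{-0.05}$, so $\|\Xi\|_*\le1/H$. As
$\det(I-R_0)=1$, the matrix $I-R$ is invertible, and
\begin{equation}\label{eq:res}
|\det(I-R)|\le e^{1/H},\qquad\|(I-R)^{-1}\|_F\lesssim\sqrt T .
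\end{equation}

\paragraph{Step 5: the remainder}
We have $\|\Sigma\|,\|\Gamma\|\lesssim b^{-1/2}$. Thus \eqref{eq:sol} and
\eqref{eq:res} give $\Ex(\|a\|^2+\|a'\|^2)\lesssim T/\sqrt b$. Also $\|u_0\|^2$
has mean $\tr\Sigma\lesssim\sqrt b$ and variance $2\|\alpha\|^2\lesssim1$. Hence,
with probability at least $1-1/H$ over $(u_0,v_0)$,
\[
\|a\|^2+\|a'\|^2\lesssim T/\sqrt b,\qquad
\big|\|u_0\|^2-\tr\Sigma\big|+\big|\|v_0\|^2-\tr\Gamma\big|\lesssim1 .
\]
By \eqref{eq:good}, $\|\Sigma G\|\lesssim1$ and
$\|G^\top\Sigma G-(\tr\Sigma)I\|\lesssim\sqrt T$. On the event above,
\[
\big|\|u\|^2-\tr\Sigma\big|\lesssim1+b^{1/4}\|a'\|+\|a'\|^2\lesssim\sqrt T .
\]
The same bounds hold for $v$, $\Gamma$ and $F$. So
$|\Delta|\lesssim T^{3/2}/\sqrt b$, which gives $|\Delta|\le1/H$. By
\eqref{eq:LR} and \eqref{eq:res}, $\bar L\ge(1-1/H)e^{-2/H}\ge1-3/H$. Adding the
exceptional probabilities from Steps 3 and 4, and using $\log H=c_0\log b$,
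completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

\paragraph{Part 1}
Run Steps 1--4 of Algorithm 1 with $\bar r=1$ separately for each one-window
family $\{W\}$, $W\in\cW$. Take the pointwise maximum of the functions
$\hat\rho$. Compression cannot increase rank, so a run overestimates a rank only
on the event in \eqref{eq:core}. There are at most $4^h$ runs, and the union of
these events has probability below $1/H$. By the proofs of Theorem~\ref{thm:rec}
and Corollary~\ref{cor:gauss}, a run whose window has strength at least $1+2\eps$
finds all ranks with probability at least $1-2/H$. The maximum is then the true
rank function, and Step 5 returns the support.

\paragraph{Part 2}
Any algorithm succeeds with probability at most
$1/\cN+\Ex\TV(\mathbb P_{\alpha,\beta},\mathbb P_0)$. As $\cN\ge2$,
Theorem~\ref{thm:low} gives
\begin{equation}\label{eq:Tphi}
T^*\ge\min\{b^{0.3},\ c\,\phi_d^{-1}\log b\}.
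\end{equation}
The row and column permutations are independent, so Lemma~\ref{lem:mom} yields
\[
\phi_d^{1/d}\le\Big(\frac{\|\alpha\|_1^2}p+\frac d2\|\alpha\|_\infty^2\Big)
\Big(\frac{\|\beta\|_1^2}q+\frac d2\|\beta\|_\infty^2\Big)
=\Theta_{\rm G}+\frac d2(\Theta_{\rm R}+\Theta_{\rm C})+\frac{d^2}4\Theta_{\rm I}.
\]

\paragraph{Part 3}
For the upper bound, use part 1 with all $\cN$ supports as windows and
$2\eps=(p+q)^{-2}$. For the lower bound, take $d=(p+q)^2\le H$, so that
$(\mu k\ell)^d\le e$. Two different supports satisfy
$|A\cap A'||B\cap B'|\le k\ell\{1-1/(p+q)\}$. Hence
$\phi_d\le e(1/\cN+e^{-(p+q)})\le2e/\cN$, and \eqref{eq:Tphi} applies.

\paragraph{Part 4}
This is the standard second moment argument. Condition on $\|u\|$ and $\|v\|$,
which are independent of the support. With probability at least $1-1/H$,
$\tau:=\|u\|^4\|v\|^4/(km_0\ell n_0)\le1-\eps$. Given the support, the directions
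of $u$ and $v$ are uniform. The inner product of two independent uniform unit
vectors in $\R^a$ has vanishing odd moments and $2t$th moment at most
$(2t-1)!!\,a^{-t}$. The likelihood ratio of $Y$ against pure noise therefore has
second moment
\[
\Ex\, e^{\langle u,u'\rangle\langle v,v'\rangle}
\le\sum_{t\ge0}\frac{\{(2t-1)!!\}^2}{(2t)!}\tau^t=(1-\tau)^{-1/2}\le\eps^{-1/2}.
\]
Let $\pi_{AB}$ be the probability that the estimator returns $(A,B)$ on pure
noise. By Cauchy--Schwarz, its success probability on support $(A,B)$ is at most
$\eps^{-1/4}\pi_{AB}^{1/2}$. Since $\sum\pi_{AB}\le1$, the average over supports
is at most $\eps^{-1/4}\cN^{-1/2}$. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}

Put $\lambda=k^2/p$. In part 1, $\mu k^2\to\theta/\gamma^2$. The case $\theta>1$
follows from Theorem~\ref{thm:cost}.1 with the single global window. Finiteness
for $\theta>\gamma^2$ follows by using all supports as windows. The case
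$\theta<\gamma^2$ is Theorem~\ref{thm:cost}.4.

For $\gamma^2<\theta<1$, the bracket in Theorem~\ref{thm:cost}.2 equals
$\Theta_{\rm G}\{1+d/(2\lambda)\}^2$. With
$d=\lfloor2\lambda(\theta^{-1/4}-1)\rfloor$ it tends to $\sqrt\theta<1$. This $d$
grows linearly in $p$, and $K_{\max}\le4^p$, which gives the lower bound.

In part 2, a window with $s+1$ active row groups and $s+1$ active column groups
has strength $(1+1/s)^2\ge1+2/s$. Apply Theorem~\ref{thm:cost}.1 with $\eps=1/s$
and all $\binom p{s+1}^2$ windows of that size. For the lower bound, take
$d=\lfloor s\log(s/\lambda)\rfloor$, which eventually lies in $[1,H]$. Inequality
\eqref{eq:mom} with $\alpha=1_A$ gives
$\Ex(|A\cap A'|/s)^d\le e^{s-d}\le e(e\lambda/s)^s$. So
$\phi_d\le e^2(e\lambda/s)^{2s}$, and \eqref{eq:Tphi} applies. \qed

\subsection{Proof of Theorem~\ref{thm:hpc}}

\paragraph{Parameters}
Let $\eta=\min(\delta/25,1/4)$, $N=\lceil(mn)^\eta\rceil$ and
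$\kappa=N^{1/2-\eta}$. Let $s_1\ge0$ be the largest integer with
$\kappa^{s_1}\le k$ and $(N/\kappa)^{s_1}\le p/k$. Put
$g=\lfloor k/\kappa^{s_1}\rfloor$, and let $s_2\ge0$ be the largest integer with
$N^{s_2}\le gm_0$. Then $k/2\le g\kappa^{s_1}\le k$ and $gN^{s_1}\le p$. Define
$s_3,s_4$ in the same way for the columns.

Since $N^{s_1+\dots+s_4}\le mn$, the sum of the $s_i$ is at most $1/\eta$. Pass
to a subsequence on which they are constant. Maximality and $N^{2\eta s_i}\le
N^2$ give $\kappa^{s_1}\ge\min(k,p/k)N^{-3}$ and $\kappa^{2s_2}\ge gm_0N^{-3}$.
Therefore
\begin{equation}\label{eq:kap}
\kappa^{2(s_1+s_2)}\ge\tfrac12\min(k^2,p)\,m_0N^{-6}.
\end{equation}

\paragraph{A Gaussian matrix}
Let $D=s_1+\dots+s_4+2$. Take a $D$-uniform hypergraph on $DN$ vertices, with or
without a planted clique of size $\lceil D\kappa\rceil$. Split the vertices into
$D$ parts of size $N$ and keep the tensor of edges with one vertex in each part.
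With probability tending to one, a planted clique has $(1+o(1))\kappa$ vertices
in every part. We condition on such a clique.

We convert bits to Gaussians in the manner of Ma and Wu (2015). Let $\varphi$ be
the standard normal density, and let $f_1$ be the density proportional to
$\min\{\varphi(\cdot-1/\log N),\frac32\varphi\}$. It is within $e^{-c\log^2N}$ of
the shifted normal in total variation, and $f_0=2\varphi-f_1$ is also a density.
Replace each bit $a$ by an independent draw from $f_a$. A fair bit becomes
exactly standard normal.

Sum over the last two modes and divide by $N$. Flatten the first $s_1+s_2$ modes
into rows and the others into columns. Without a clique, the result is standard
Gaussian. With a clique, it is within $o(1)$ in total variation of
$\tau xy^\top$ plus standard Gaussian noise. Here
$\tau=(1+o(1))N^{-2\eta}/\log N\ge1/N$, and $x,y$ are tensor products of clique
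indicators. In particular, $\|x\|^2=(1+o(1))\kappa^{s_1+s_2}$.

\paragraph{Embedding}
Choose $N^{s_1}$ disjoint bundles of $g$ row groups, indexed by the first $s_1$
modes. Place the corresponding $N^{s_2}$ rows in each bundle. Treat the columns
in the same way, and fill all other entries of an $m\times n$ matrix with fresh
noise. The vector $x$ has the same norm on all bundles where it is nonzero. These
bundles comprise a set $A$ of $(1+o(1))g\kappa^{s_1}\in[k/3,2k]$ groups.

For each row bundle, independently draw a Haar orthogonal matrix $O$ and a scalar
$\omega=\|\xi\|/(N\sqrt{gm_0})$ with $\xi\sim N(0,I_{gm_0})$. By (G), all the
$\omega$ are at most one with probability tending to one. Multiply the bundle by
$\omega O$ and add independent Gaussian noise of variance $1-\omega^2$. Then do
the same for the columns.

The noise remains standard Gaussian and independent of the signal. Up to $o(1)$
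in total variation, $x$ becomes a vector with independent $N(0,a/\sqrt{m_0})$
entries on $A$, where $a=\|x\|^2/(N^2|A|\sqrt{m_0})$. By \eqref{eq:kap},
$a^2\ge cN^{-10}\min(1,p/k^2)$. The columns give a corresponding $a'$. The signal
is thus a flat Gaussian factor with block strength
\[
\tau^4a^2a'^2\ge cN^{-24}\min(1,p/k^2)\min(1,q/\ell^2)\ge\mu
\]
for large $mn$, because $24\eta<\delta$. The reduction takes time polynomial in
$N$. A test with uniformly vanishing errors would therefore contradict the
conjecture. \qed

\subsection{Supporting lemmas}\label{app:lem}

\begin{lemma}\label{lem:pow}
Let $D_1,D_2,\dots$ be finitely many $T\times T$ matrices with
$\|\sum_aD_aD_a^\top\|\le e^{1/d}$. Let $w$ be a nonnegative random vector with
finitely many values, and put $\phi_t=\max_w\Ex_{w'}\langle w,w'\rangle^t$ for an
independent copy $w'$. Then $\Ex\|(\sum_aw_aD_a)^t\|_F^2\le eT\phi_t$ for
$0\le t\le d$.
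\end{lemma}

\begin{proof}
For a word $\omega=(a_1,\dots,a_t)$, put $D_\omega=D_{a_1}\cdots D_{a_t}$. By
induction $\|\sum_\omega D_\omega D_\omega^\top\|\le e^{t/d}$, so
$\sum_\omega\|D_\omega\|_F^2\le eT$. With $\psi=w^{\otimes t}$, we have
$(\sum_aw_aD_a)^t=\sum_\omega\psi_\omega D_\omega$. Taking second moments entry
by entry,
\[
\Ex\Big\|\sum_\omega\psi_\omega D_\omega\Big\|_F^2
\le\|\Ex\psi\psi^\top\|\sum_\omega\|D_\omega\|_F^2 .
\]
The nonzero eigenvalues of $\Ex\psi\psi^\top$ are those of the matrix with
entries $\langle w,w'\rangle^t\Pr(w')$, indexed by pairs of values. That matrix
is nonnegative with row sums at most $\phi_t$, so
$\|\Ex\psi\psi^\top\|\le\phi_t$.
\end{proof}

The next lemma is the triangular case of Carleman's resolvent inequality.

\begin{lemma}\label{lem:car}
If $D$ is strictly lower triangular, then
$\|(I-D)^{-1}\|^2\le\exp(1+\|D\|_F^2)$.
\end{lemma}

\begin{proof}
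Let $s_1,\dots,s_T$ be the squared singular values of $I-D$. Their product is one
and their sum is $T+\|D\|_F^2$. Thus $\sum_t(s_t-1-\log s_t)=\|D\|_F^2$. Every
term is nonnegative, so $-\log\min_ts_t\le1+\|D\|_F^2$.
\end{proof}

The following moment bound uses the argument of Ahle (2022).

\begin{lemma}\label{lem:mom}
Let $\alpha\in[0,\infty)^p$ be nonzero, $\pi$ a uniform permutation, and
$V=\sum_i\alpha_i\alpha_{\pi(i)}$. Put $\lambda=\|\alpha\|_1^2/p$ and
$\nu=\|\alpha\|_\infty^2$. For all $s,d>0$,
\begin{equation}\label{eq:mom}
\Ex(V/s)^d\le\exp\{-d+(\lambda/\nu)(e^{d\nu/s}-1)\}.
\end{equation}
Consequently, $(\Ex V^d)^{1/d}\le\lambda+d\nu/2$.
\end{lemma}

\begin{proof}
The variables $\alpha_{\pi(i)}$ are negatively associated (Joag-Dev and Proschan,
1983). Hence the mean of a product of nonnegative increasing functions of them is
at most the product of the means. Each summand of $V$ lies in $[0,\nu]$, and
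$\Ex V=\lambda$. By convexity,
$\Ex e^{\theta V}\le\exp\{(\lambda/\nu)(e^{\theta\nu}-1)\}$ for $\theta\ge0$. Now
\eqref{eq:mom} follows from $x\le e^{x-1}$. Its right side equals one at
$s=d\nu/\log(1+d\nu/\lambda)$. This $s$ is at most $\lambda+d\nu/2$, because
$\log(1+x)\ge2x/(2+x)$.
\end{proof}

The last lemma is a quantitative form of the known behavior of outlying singular
vectors (Benaych-Georges and Nadakuditi, 2012). We prove the version we need by
bidiagonalization, as in Dumitriu and Edelman (2002).

\begin{lemma}\label{lem:out}
Let $Y=S+E$ have size $\bar m\times\bar n$, with $b\le\bar m,\bar n\le\chi b$,
$\rank(S)\le\bar r$, $\|S\|\le H\sqrt b$ and $\chi,\bar r,1/\eps\le H$. Let
$\mathcal V\supseteq\row(S)$ be a fixed subspace of dimension at most $H$. Let
$(\sigma,x,y)$ be a singular triple of $S$ with
$\sigma^4\ge(1+\eps/2)\bar m\bar n$. With $\Omega$ and $t_0$ as in Algorithm 1,
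it is likely that $\col((Y^\top Y)^{t_0}\Omega)$ contains a vector $\hat y$ with
\[
\|\hat y\|\lesssim1\qquad\text{and}\qquad
\|\operatorname{proj}_{\mathcal V}\hat y-y\|\lesssim b^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\varrho=\sqrt{\bar m\bar n}/\sigma^2\le1-\eps/6$ and
$L=\lceil12\eps^{-1}\log b\rceil+2$. Then $L\lesssim1$ and
$\varrho^{L/2-1}\le1/b$. Let
$\tilde Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, define
$\tilde S$ and $\tilde E$ likewise, and put $\mathcal F=\col(S)\oplus\mathcal V$.

\emph{A path.} Start from $e_0=(x,0)$ and $e_1=(0,y)$. Process $e_1,\dots,e_L$
and then $e_0,e_{-1},\dots,e_{1-L}$. To process $e_l$, reveal $\tilde Ee_l$ and
normalize its component orthogonal to $\mathcal F$ and to all vectors built so
far. The result is the \emph{child} of $e_l$, named $e_{l+1}$ if $l\ge1$ and
$e_{l-1}$ if $l\le0$. Vectors with even index lie in $\R^{\bar m}$, and those
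with odd index lie in $\R^{\bar n}$.

Given the past, the component of $\tilde Ee_l$ orthogonal to the previously
processed vectors is standard Gaussian on a subspace of codimension $\lesssim1$
in the opposite summand. So it is likely that its coefficient on the child is
$\sqrt{\bar m}$ for odd $l$ and $\sqrt{\bar n}$ for even $l$, up to an error
$\lesssim1$, and that the rest of this component has norm $\lesssim1$.

The coefficient of $\tilde Ee_l$ on a previously processed $e_{l'}$ is
$\langle e_l,\tilde Ee_{l'}\rangle$. By construction it vanishes unless $e_l$ is
the child of $e_{l'}$ or $l=0$. For $l=0$ it is $\lesssim1$ by the preceding
paragraph. Finally, $\tilde Se_0=\sigma e_1$, $\tilde Se_1=\sigma e_0$, and
$\tilde S$ annihilates the other $e_l$.

Thus, up to errors $\lesssim1$, $\tilde Y$ acts on the processed vectors as the
adjacency matrix of a weighted path on the integers. The edge $\{0,1\}$ has
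weight $\sigma$. The weights to its right are
$\sqrt{\bar m},\sqrt{\bar n},\sqrt{\bar m},\dots$, and those to its left are
$\sqrt{\bar n},\sqrt{\bar m},\sqrt{\bar n},\dots$.

\emph{An approximate eigenvector.} Define
\[
\psi_0=\sqrt{\sigma^2+\bar n},\quad\psi_1=\sqrt{\sigma^2+\bar m},\quad
\psi_2=\sqrt{\bar m}\,\psi_0/\sigma,\quad\psi_{-1}=\sqrt{\bar n}\,\psi_1/\sigma,
\]
with $\psi_{l+2}=\varrho\psi_l$ for $l\ge1$ and $\psi_{l-2}=\varrho\psi_l$ for
$l\le0$. Then $\psi$ is an eigenvector of the infinite path, with eigenvalue
$\hat\sigma=\psi_0\psi_1/\sigma$. Indeed, substitution verifies the equations at
vertices $1,2,3$, and the others follow by periodicity and symmetry. Hence
$f=\psi_1^{-1}\sum_{l=1-L}^L\psi_le_l$ satisfies $\|f\|\lesssim1$ and
$\|(\tilde Y-\hat\sigma)f\|\lesssim1$. Its component $f'$ in $\R^{\bar n}$ has
$\operatorname{proj}_{\mathcal V}f'=y$.

Let $\sigma_+=\sqrt{\bar m}+\sqrt{\bar n}$ and $g=\eps^2/(1000\chi)$. We have
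$\hat\sigma^2-\sigma_+^2=\sigma^2(1-\varrho)^2\ge b\eps^2/36$ and
$\sigma_+^2\le4\chi b$, so $\hat\sigma\ge(1+3g)\sigma_+$. By the spectral
theorem, $f'$ is within $\lesssim b^{-1/2}$ of a vector $y'$ spanned by right
singular vectors of $Y$ with singular values at least $(1+2g)\sigma_+$. By (G),
it is likely that the $(\bar r+1)$st singular value of $Y$ is at most
$\|E\|\le(1+g)\sigma_+$.

\emph{Subspace iteration.} Let $V_1$ hold the leading $\bar r$ eigenvectors of
$Y^\top Y$, let $\Lambda$ hold their eigenvalues, and put
$\Omega_1=V_1^\top\Omega$. This is a square standard Gaussian matrix, so each row
of its inverse has norm distributed as $1/|N(0,1)|$. It is therefore likely that
$\|\Omega_1^{-1}\|\lesssim1$ and $\|\Omega\|\lesssim\sqrt b$. Set
$\hat y=(Y^\top Y)^{t_0}\Omega\,\Omega_1^{-1}\Lambda^{-t_0}V_1^\top y'$. Then
$V_1V_1^\top\hat y=y'$, and
\[
\|\hat y-y'\|\le\Big(\frac{1+g}{1+2g}\Big)^{2t_0}\|\Omega\|\,\|\Omega_1^{-1}\|\,\|y'\|
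\lesssim e^{-gt_0}\sqrt b\le b^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
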